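# A Short Proof for the Discovery of Unexpected Patterns, Relative to a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AprioriBNS algorithm of Jaroszewicz and Scheffer finds, by sampling, the attribute sets on which a database and a Bayesian network disagree most. Its main theorem promises an $\varepsilon$-optimal answer with probability $1-\delta$ after $O(|Z|\varepsilon^{-2}\log\frac1\delta)$ draws, where $Z$ is the set of attributes. We give a short proof based on one fixed threshold. The theorem leaves the batch sizes unspecified, and we show that they matter: it holds as stated for a suitable schedule, but is false if every schedule is allowed. With smaller internal confidence parameters, the same proof gives all of its conclusions for general batch sizes, including sizes chosen from the data.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, Data Mining

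**General Terms:** Algorithms, Theory

**Keywords:** Bayesian Networks, Sequential Sampling, Elimination Algorithms

## 1. INTRODUCTION

A pattern is unexpected when its frequency in the data is far from what a model of the domain predicts. If the model is a large Bayesian network and the database is large too, both quantities have to be estimated. AprioriBNS [6] estimates them from batches of random records and discards poor attribute sets along the way.

Theorem 1 of [6] says that this algorithm terminates, draws few records, and with high probability returns $n$ nearly best attribute sets. The published proof uses five lemmas and a loop invariant that maintains, for each rejected set, $n$ surviving sets that are at least as good.

This bookkeeping is unnecessary. Let $\theta$ be the $n$-th largest true interestingness. While the confidence bounds hold, everything that is discarded lies below $\theta$, and a wrong answer would have a witness at or above $\theta$. The witness therefore takes part in the stopping test, which rules it out. What remains is a union bound.

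The union bound needs care. In [6], the error allowance is divided among the surviving sets, although these were selected by the very sample on which they are tested. We show that this can make the algorithm fail with probability greater than $\delta$. No proof can therefore cover the original confidence parameters together with all batch sizes. Our proof covers the original parameters with a suitable schedule, and smaller parameters with all batch sizes.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the algorithm and the theorem, Section 5 states the counterexample, and Section 6 concludes. Appendix A contains the whole proof of the theorem. The counterexample is verified separately in Appendix B.

## 2. RELATED WORK

The interestingness measure is due to Jaroszewicz and Simovici [8]. AprioriBNS [6] combines it with Apriori's candidate generation [1] and with sequential sampling in the manner of Scheffer and Wrobel [13]. A journal treatment appeared in [7]; our comparisons and our counterexample refer only to [6].

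Eliminating candidates while sampling goes back at least to Paulson [11] and underlies Hoeffding races [10]. The argument that valid confidence intervals protect the best candidate is standard for bandit problems, as is assigning error allowances to sample sizes in advance [3]. Kalyanakrishnan et al. [9] treat the selection of several candidates. Pietracaprina et al. [12] analyze top-$K$ itemset mining by comparison with the $K$-th largest true frequency. We borrow these ideas and apply them to a search in which candidates enter at different times and whole branches are pruned.

Our probabilistic tools are the inequalities of Hoeffding [4] and Ville [15]. Their combination into a line-crossing bound is also known [2, 5]. The bias of adaptively selected sample means is studied in [14], but we know of no earlier counterexample for AprioriBNS.

## 3. PROBLEM SETTING

Let $Z$ be a set of $m$ attributes, each with at most $r$ values. Two independent *sources*, a Bayesian network and a database, supply independent records with distributions $P^{BN}$ and $P^D$. The database may be an infinite stream. For $I\subseteq Z$, the marginals on $\mathrm{Dom}(I)$ are $P_I^{BN}$ and $P_I^D$.

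**Definition 1.** *The interestingness and the support of $I$ are*
$$\mathcal I(I)=\max_{x}\left|P_I^{BN}(x)-P_I^D(x)\right|,\qquad \mathrm{supp}(I)=\max_x\max\{P_I^{BN}(x),P_I^D(x)\}.$$

Relative frequencies in place of probabilities give the estimates $\hat{\mathcal I}$ and $\widehat{\mathrm{supp}}$. Since $|p-q|\le\max\{p,q\}$ for $p,q\ge0$, and fixing more attributes cannot raise a probability,
$$\mathcal I(J)\le\mathrm{supp}(K)\quad\text{whenever }J\supseteq K.\tag{1}$$
The empty set has interestingness zero and is ignored. We assume $1\le n<2^m$, $0<\varepsilon\le1$ and $0<\delta\le\frac12$.

**Definition 2.** *A family $G$ of $n$ attribute sets is $\varepsilon$-optimal if $\mathcal I(J)\le\mathcal I(I)+\varepsilon$ for all $I\in G$ and $J\notin G$.*

We use the constants
$$R=\prod_{A\in Z}(1+|\mathrm{Dom}(A)|),\qquad \gamma=\frac{\delta}{12R},\qquad N_0=\left\lceil\frac4{\varepsilon^2}\ln\frac2{\gamma^3}\right\rceil .$$
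There are at most $R\le(r+1)^m$ pairs $(I,x)$ with $x\in\mathrm{Dom}(I)$. As in [6], $r$ counts as a constant in $O$-notation. Thus $N_0=O(\varepsilon^{-2}(m+\log\frac1\delta))$, which is $O(m\varepsilon^{-2}\log\frac1\delta)$.

## 4. GUARANTEED DISCOVERY OF INTERESTING ATTRIBUTE SETS

Table 1 restates AprioriBNS, writing $\alpha$ and $\beta$ for its two internal confidence parameters. A set $I$ is estimated from the $a=a_I$ network records and $b=b_I$ database records drawn since it was generated. The Hoeffding bounds of [6] are
$$E_{\mathcal I}(I)=\sqrt{\frac12\Big(\frac1a+\frac1b\Big)\ln\frac{2|\mathrm{Dom}(I)|}{\alpha}},\qquad E_s(I)=\sqrt{\frac1{2\min\{a,b\}}\ln\frac{4|\mathrm{Dom}(I)|}{\alpha}}.$$
In the *exact-database variant*, $P^D$ is known and only the network is sampled; then $1/b=0$ and $E_s=E_{\mathcal I}$. We make no claim for the normal approximations also offered in [6]. They are not finite-sample confidence bounds, since their width can be zero after one draw.

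**Table 1: AprioriBNS**

> **1.** Let $C_1=H_1$ consist of all one-element sets.
>
> **2.** For $i=1,2,\dots$:
>
> **(a)** Draw a nonempty batch from each source.
>
> **(b)** Update the estimates on $H_i$. The *champions* are the $n$ sets in $H_i$ with largest $\hat{\mathcal I}$, or all sets if there are fewer. Ties follow a fixed order. Let $L_i$ be the minimum of $\hat{\mathcal I}-E_{\mathcal I}$ over the champions.
>
> **(c)** For each non-champion $K\in H_i$ with $\widehat{\mathrm{supp}}(K)+E_s(K)<L_i$, remove $K$ and its supersets from $H_i$ and $C_i$.
>
> **(d)** For each non-champion $K\in H_i$ with $\hat{\mathcal I}(K)+E_{\mathcal I}(K)<L_i$, remove $K$ from $H_i$.
>
> **(e)** Stop if $C_i=\emptyset$ and every non-champion $K\in H_i$ has $\hat{\mathcal I}(K)+E_{\mathcal I}(K)<L_i+\varepsilon$.
>
> **(f)** Stop if $C_i=\emptyset$ and $\dfrac1{\min_{H_i}a_I}+\dfrac1{\min_{H_i}b_I}\le\dfrac{\varepsilon^2}{2\ln(2/\beta)}$.
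>
> **(g)** Let $C_{i+1}$ consist of the $(i+1)$-element sets whose $i$-element subsets all lie in $C_i$. Let $H_{i+1}=H_i\cup C_{i+1}$.
>
> **3.** Return the $n$ sets in $H_i$ with largest $\hat{\mathcal I}$.

The original confidence parameters are
$$\alpha=\frac{\delta}{3|H_i|\,i(i+1)},\qquad \beta=\frac{\delta\big(1-\frac23\sum_{j=1}^i\frac1{j(j+1)}\big)}{\sum_{I\in H_i}|\mathrm{Dom}(I)|},\tag{2}$$
where $|H_i|$ is taken at the start of iteration $i$.

Any sample bound needs some restriction on the batches, because a single batch could exceed it. Call the batches *moderate* if the two batches of each iteration differ in size by at most a constant factor, and the first $m$ iterations and the last one together draw $O(m\varepsilon^{-2}\log\frac1\delta)$ records. Equal batches of size $O(\varepsilon^{-2}\log\frac1\delta)$ are an example.

**Table 2: Three settings of the algorithm**

| Setting | Confidence parameters | Batch sizes |
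|---|---|---|
| A | Equation 2, unchanged | $1$ per source in iterations $1,\dots,m$, then $N_0$ |
| B | Equation 2, with $\gamma^2$ in place of $\delta$ | any sizes fixed in advance |
| C | $\alpha=\gamma/(a_Ib_I)^2$ for the set $I$, and $\beta=\gamma^2$ | any sizes, possibly depending on earlier batches |

In the exact-database variant, setting C uses $\alpha=\gamma/a_I^2$.

**Theorem 1.** *In each setting of Table 2, AprioriBNS always terminates, and with probability at least $1-\delta$ its output is $\varepsilon$-optimal. If the batches are moderate, as they are in setting A, it draws $O(|Z|\varepsilon^{-2}\log\frac1\delta)$ records.*

Setting A gives the theorem of [6] with neither the algorithm nor $\delta$ altered, although its schedule forgoes early pruning. Setting B runs the same code with a smaller input. Setting C admits data-dependent rules, such as the batch-size heuristic of [6]. The intervals in B and C can be wider than the original ones, which may delay pruning, but the order of the sample bound is unaffected.

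## 5. A COUNTEREXAMPLE

The confidence parameters of setting A cannot be combined with the freedom of setting B.

**Theorem 2.** *Let $n=1$ and $\varepsilon=0.65$. There are a network, a database, a value of $\delta$, and moderate batch sizes fixed in advance, for which AprioriBNS with the parameters of Equation 2 fails to return an $\varepsilon$-optimal answer with probability greater than $\delta$.*

In the example, pruning reduces a huge family to three sets. One of them has survived because its sample was unusually favorable. Equation 2 then sizes its confidence interval as if there had been only three candidates.

The corresponding gap in [6] is the step from Equation 40 to Equation 42 there. It applies a bound for a fixed set and a fixed confidence level to sets and levels that depend on the sample.

The example is very large and says nothing against the experiments in [6]. We neither prove nor refute the guarantee for Equation 2 combined with the particular batch-size heuristic used in those experiments.

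## 6. CONCLUSION

The guarantee for AprioriBNS follows from a comparison with the $n$-th largest interestingness and a union bound whose terms are fixed before sampling. No loop invariant on rejected sets is needed. The original statement holds for a suitable batch schedule and fails for some others. Smaller confidence parameters restore correctness for all schedules, with a sample bound of the same order.

## APPENDIX

## A. PROOF OF THEOREM 1

We first count the draws and then prove correctness.

### A.1 AprioriBNS Stops After Few Draws

For $i>m$ we have $C_i=\emptyset$, and every set in $H_i$ has seen all records drawn after iteration $m$. Equation 2 gives $\delta/(3R)\le\beta\le\delta$, so $\beta\ge\gamma^3$ in all three settings. Hence step 2f applies once each source has supplied $N_0$ records after iteration $m$. (If $H_i$ is empty, step 2e applies.)

Batches are nonempty, so the loop terminates. The iterations strictly between the $m$-th and the last draw fewer than $N_0$ records from at least one source. For moderate batches they thus draw $O(N_0)$ records in all, and the other iterations are within the bound by definition. Setting A draws at most $2(m+N_0)$ records.

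### A.2 AprioriBNS Returns an ε-Optimal Answer

Call a run *accurate* if both of the following hold.

1. In every iteration, each $I\in H_i$ has $|\hat{\mathcal I}(I)-\mathcal I(I)|\le E_{\mathcal I}(I)$ and $\mathrm{supp}(I)\le\widehat{\mathrm{supp}}(I)+E_s(I)$.
2. If the run stops in step 2f, each remaining $I$ has $|\hat{\mathcal I}(I)-\mathcal I(I)|\le\varepsilon/2$.

**Lemma 1.** *The output of an accurate run is $\varepsilon$-optimal.*

*Proof.* Let $\theta$ be the $n$-th largest interestingness, counted with multiplicity. In iteration $i$, every champion has $\mathcal I\ge L_i$. A set removed in step 2d has $\mathcal I<L_i$, and by Equation 1 so does every superset of a set removed in step 2c. Removals occur only when there are $n$ champions, and then $L_i\le\theta$.

Consequently a set $J$ with $\mathcal I(J)\ge\theta$ is never removed, and none of its subsets is removed from any $C_i$. So $C_i$ contains all $i$-element subsets of $J$ for $i\le|J|$. The loop cannot stop before generating $J$, and $J$ lies in the final $H_i$. There are at least $n$ such sets and no current champion is removed, so the output consists of the $n$ final champions.

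Suppose that $\mathcal I(J)>\mathcal I(I)+\varepsilon$, where $I$ is returned and $J$ is a most interesting set not returned. All sets more interesting than $J$ are returned and differ from $I$, so there are at most $n-1$ of them. Thus $\mathcal I(J)\ge\theta$, and $J$ is a non-champion in the final $H_i$. Stopping in step 2e gives
$$\mathcal I(J)\le\hat{\mathcal I}(J)+E_{\mathcal I}(J)<L_i+\varepsilon\le\mathcal I(I)+\varepsilon,$$
and stopping in step 2f gives
$$\mathcal I(J)\le\hat{\mathcal I}(J)+\tfrac\varepsilon2\le\hat{\mathcal I}(I)+\tfrac\varepsilon2\le\mathcal I(I)+\varepsilon.$$
Either is a contradiction. ∎

We now need two standard inequalities. If $S$ is a sum of independent variables confined to intervals of lengths $c_j$, then for $t>0$ [4]
$$\Pr[S-\mathbb ES\ge t]\le\exp\Big(-2t^2\big/\textstyle\sum_jc_j^2\Big).\tag{3}$$
If $\hat p_N$ is the mean of the first $N$ terms of a sequence of independent indicators with mean $p$, then
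$$\Pr\Big[\exists N:\ |\hat p_N-p|>\frac\varepsilon8+\frac{\ln(1/\gamma)}{\varepsilon N}\Big]\le2\gamma.\tag{4}$$
Indeed, each indicator $X$ satisfies $\mathbb Ee^{\pm\varepsilon(X-p)}\le e^{\varepsilon^2/8}$ [4]. The two processes $\exp(\pm\varepsilon N(\hat p_N-p)-N\varepsilon^2/8)$ are therefore nonnegative supermartingales starting at $1$. Such a process ever reaches $1/\gamma$ with probability at most $\gamma$ [15].

**Lemma 2.** *A run is accurate with probability at least $1-\delta$, provided that*

*(P1) there are nonrandom weights $w(I,a,b)\ge0$ with sum at most $\delta/3$ such that $\alpha\le w(I,a,b)$ whenever $I$ is examined at sample sizes $a,b$; and*

*(P2) at a stop in step 2f, all remaining sets have $\frac1a+\frac1b\le\frac{\varepsilon^2}{4\ln(1/\gamma)}$.*

*Proof.* View each source as an infinite sequence and fix $I$. The number of records read before iteration $|I|$ is decided without looking at unread records. The two unread remainders are therefore again independent i.i.d. sequences. For all $a,b$, define estimates for $I$ from their first $a$ and $b$ terms, whether or not the algorithm ever computes them.

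Fix $(I,a,b)$ with weight $w>0$, and evaluate $E_{\mathcal I}$ and $E_s$ at $\alpha=w$. By (P1), the bounds actually used are no smaller. For each $x$, apply Equation 3 with $\sum c_j^2=\frac1a+\frac1b$ to both tails. The estimate of $P_I^{BN}(x)-P_I^D(x)$ errs by more than $E_{\mathcal I}$ with probability at most $w/|\mathrm{Dom}(I)|$. The error of $\hat{\mathcal I}(I)$ is at most the largest of these errors.

Next, $\mathrm{supp}(I)$ is the probability of one fixed value under one fixed source. By Equation 3, its frequency falls short by more than $E_s$ with probability at most $w$. Summing $2w$ over all triples, condition 1 fails with probability at most $2\delta/3$.

Finally, apply Equation 4 to each set, value and source. Except with probability $4R\gamma=\delta/3$, all $I,a,b$ satisfy
$$|\hat{\mathcal I}(I)-\mathcal I(I)|\le\frac\varepsilon4+\frac{\ln(1/\gamma)}{\varepsilon}\Big(\frac1a+\frac1b\Big).$$
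With (P2), this gives condition 2. In the exact-database variant, drop the index $b$ and the database's error throughout. ∎

It remains to check (P1) and (P2). In settings B and C, (P2) follows from $\beta\le\gamma^2$.

*Setting C.* Take $w=\alpha$. The sum is at most $R\gamma(\pi^2/6)^2<\delta/3$.

*Setting B.* The sample sizes of $I$ in iteration $i$ are known in advance. Give that triple the weight $\gamma^2/(3i(i+1))$. The sum is at most $R\gamma^2/3<\delta/3$.

*Setting A.* Nothing is removed in an iteration $i\le m$. Indeed, by induction $|H_i|\ge2^i-1$, so $\alpha\le2^{-i}$. Since $a\le i$, both $E_{\mathcal I}$ and $E_s$ are at least $\sqrt{(\ln2)/2}>\frac12$, whence $L_i<\frac12$ and both removal tests fail. The run ends in iteration $m+1$ with $a,b\ge N_0$, which gives (P2). Each $H_i$ is nonrandom at the start of its iteration, so we may take $w=\alpha$, with sum at most $\sum_i\delta/(3i(i+1))\le\delta/3$.

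Lemmas 1 and 2 now complete the proof of Theorem 1. ∎

## B. PROOF OF THEOREM 2

We use the exact-database variant. Let $k\to\infty$, and put $N=k^2+1$ and $\delta=e^{-0.8k}$. The batch sizes are $N-k,\ k,\ 1,\ 1,\dots$ Define
$$u=\lceil e^{N/16}\rceil,\quad v=\lceil e^{0.32N}\rceil,\quad h=\binom{u+2}2,\quad \rho=\sqrt{\frac{\ln(252h/\delta)}{2N}},\quad s=\lceil N-k-2N\rho\rceil.$$
Then $\rho\to\frac14$ and $s/N\to\frac12$. Let $q$ be the probability that some value occurs at least $s$ times in $N-k$ independent uniform draws from $\{1,2,3\}$. Stirling's formula gives $q=(8/9)^{N/2+o(N)}$. Put $M=\lfloor1/q\rfloor$. Since $\ln\frac98<\frac18$, we have $M<u$ for large $k$.

**The instance.** The attributes are $T,A_1,\dots,A_u,W_1,\dots,W_v$, each with domain $\{0,\dots,6\}$. With probability $1/k$ a network record is *blank*, meaning that all attributes are $0$. Otherwise:

- $T=1$;
- $A_1,\dots,A_M$ are independent and uniform on $\{1,2,3\}$, and $A_j=A_M$ for $j>M$;
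- all $W_j$ equal one independent uniform element of $\{1,\dots,6\}$.

This is a tree-shaped network with root $T$. The database has six records $x=1,\dots,6$. In record $x$, every $W_j$ equals $x$, while $T$ and every $A_j$ equal $4+(x\bmod3)$. The batches are moderate because $m$ is exponential in $N$.

The two sources use disjoint values on $T,A_1,\dots,A_u$. For a set of these attributes, interestingness and support therefore both equal the larger of $\frac13$ and the largest network probability, and likewise for the estimates. In particular, $\mathcal I(\{T\})=1-\frac1k$ and $\mathcal I(\{T,A_j\})=\frac13$. Returning $\{T,A_j\}$ is an error for large $k$.

**An event of probability greater than $\delta$.** Call $A_j$ *heavy* if one of its values occurs at least $s$ times in the first two batches together. Consider the following events, each conditioned on the preceding ones.

1. The first three batches contain exactly $k-1$, $1$ and $0$ blanks. Since $k-1$ is a mode of the first count, this has probability at least $k^{-2}(1-1/k)^k\ge1/(4k^2)$.
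2. In batch 1, every value of $W_1$ has frequency below $0.17$. This has probability $1-o(1)$.
3. Exactly one $A_j$ is heavy. This has probability $(M-1)q(1-q)^{M-1}\to1/e$.
4. A most frequent value of that $A_j$ fills all nonblank records of batches 2 and 3. Given the value counts in the first two batches, all arrangements over their nonblank records are equally likely. So this has probability at least $\frac13\big(\frac{s-k}N\big)^{k-1}\ge0.49^k$ for large $k$.

Because $0.49>e^{-0.8}$, all four occur with probability greater than $\delta$ for large $k$. We follow the run on this event.

**Iteration 1.** All confidence bounds equal $0.4+o(1)$ and the best estimate is $1-o(1)$, so $L_1=0.6+o(1)$. Every $W_j$ is pruned, because $0.17+0.4<0.6$. All other singletons stay, because $\frac13+0.4>0.6$. Hence $|H_2|=h$.

**Iteration 2.** Singletons have confidence bound $\rho$. The best singleton estimate is $\hat{\mathcal I}(\{T\})=1-k/N$. This exceeds $1-1/k$, which bounds the estimate of every pair, so $L_2=1-k/N-\rho$. By the definition of $s$, step 2c prunes exactly the non-heavy $A_j$, with their supersets. Pairs have confidence bounds above $1$ and are removed in no other way.

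There remain $\{T\}$, $\{A_j\}$ and $\{T,A_j\}$, for the heavy $A_j$. The pair is still in $C_2$, so the loop continues, with $|H_3|=3$ and $C_3=\emptyset$.

**Iteration 3.** The pair has estimate $1-\frac1{k+1}$. Both singletons have estimates at most $1-\frac k{k^2+2}$, which is smaller for $k>2$. So the pair is the champion. Its confidence bound is
$$\sqrt{\frac{0.8k+O(1)}{2(k+1)}}\to\sqrt{0.4},$$
and hence $0.36<L_3<0.37$ for large $k$. The singletons have estimates at least $\frac12-o(1)$, so nothing is removed. Their confidence bounds tend to $0$, while $L_3+\varepsilon>1.01$. Step 2e stops the run, and the wrong answer $\{T,A_j\}$ is returned. ∎
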